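# Counterfactual Censoring Unbiased Transformations by Telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu et al. (2024) estimate heterogeneous treatment effects on censored outcomes by means of counterfactual censoring unbiased transformations (CUTs). Their main theorem gives the conditional means of eight families of CUTs, covering survival probabilities, cumulative incidence, restricted means and separable effects. We prove all eight parts together using only the product rule and Fubini's theorem. The two expressions for the doubly robust CUT are the two sides of an integration by parts. When either nuisance model is correct, one integrand has constant mean and its integral telescopes. The argument needs no martingale theory and no bias formula, and it allows ties. Two printed clauses need a qualification, which we show to be necessary. We also give short proofs of the accompanying loss minimization theorem and of a corrected oracle inequality.

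*Keywords:* Censoring unbiased transformation; competing risks; double robustness; oracle inequality; separable effects

## 1 Introduction

Regression methods for heterogeneous treatment effects (HTEs) usually require a response for every subject, which a censored study does not supply. A censoring unbiased transformation (CUT) provides an observable substitute with the right conditional mean. The classical examples are the Buckley–James (BJ) transformation (Buckley & James, 1979), inverse probability of censoring weighting (IPCW; Koul et al., 1981), and augmented IPCW (AIPCW; Robins & Rotnitzky, 1992; Rubin & van der Laan, 2007). Xu et al. (2024) develop counterfactual versions, including versions for competing risks and separable effects. Their method rests on their Theorem 1, which has parts (i)–(iv) in the text and (v)–(viii) in the supplement. That theorem is our main subject.

The substantial assertion is that AIPCW is unbiased when either the event model or the censoring model is correct. Existing proofs mainly take one of two routes. The first shows that an augmentation term is a mean-zero martingale integral (Ozenne et al., 2020; Fang & Li, 2026). Xu et al. do this with two different expressions for the CUT, whose equality they state without proof. With ties, the martingale property itself needs care (Baer & Strawderman, 2024). The second route derives a formula for the bias under arbitrary misspecification and observes that it contains a product of two errors (Sandqvist, 2024).

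The equality of the two expressions is known. Baer et al. (2025) prove it for survival probabilities with ties. Jain et al. (2026) and Tenkorang et al. (2026) obtain continuous cases by differentiation. Closest to our formulation, Mukhin et al. (2026, equation (3.10)) write both expressions, at the true nuisance functions, through the running conditional mean of the outcome. Weighted sums of prediction increments are also familiar from discrete-time doubly robust estimation (Bang & Robins, 2005).

Our observation is that this equality already proves double robustness. Let $B_u$ be the working prediction of the outcome at time $u$, and let $V_u$ be the inverse censoring weight. The two expressions are the two sides of

$$
B_0+\int V_{u-}\,dB_u=B_tV_t-\int B_u\,dV_u ,
$$

and $B$ and $V$ are independent. If the censoring model is correct, $V$ has mean one, so the left side averages to the outcome $B_t$. If the event model is correct, $B$ has constant mean, so the right side averages to that constant. We average only the integrand and hold the integrator fixed, which is why no stochastic integration is needed. The same two means also settle BJ and IPCW.

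Section 2 fixes the setting. Section 3 states the main theorem and its consequence for HTE learners. Section 4 treats the oracle inequality, and Section 5 concludes. Proofs are in the supplement, where Appendix A proves the main theorem.

## 2 Notation and Estimands

### 2.1 Notation

Let $X$ denote covariates, $A\in\{0,1\}$ treatment, $T>0$ the failure time, $J$ its cause and $C>0$ the censoring time. We observe $X$, $A$, $\widetilde T=T\wedge C$, $\Delta=I(T\le C)$ and $\Delta J$. The cause of interest is $j$, and $\bar j$ collects the others. Without competing risks, set $J\equiv j$. Fix a horizon $t\in(0,\tau]$. Unmarked integrals are Lebesgue–Stieltjes integrals over $(0,t]$.

We suppress the arguments $(a,X)$ of nuisance functions. Let $S$ and $G$ be working survival functions for $T$ and $C$, and let $\Lambda_j$ be a working cumulative hazard for cause $j$. These are arbitrary fixed functions, such as limits of estimators. Their true values carry the subscript $0$. Put

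$$
d\Lambda=-\frac{dS}{S(u-)},\qquad d\Lambda^C=-\frac{dG}{G(u-)},\qquad dF_j=S(u-)\,d\Lambda_j,\qquad \Lambda_{\bar j}=\Lambda-\Lambda_j .
$$

With a single cause, $\Lambda_j=\Lambda$. Since the CUTs divide by $S$ and $G$, we take the working curves to be positive and the hazards finite on $[0,t]$. Appendix B covers boundary cases in which a curve vanishes but the CUT is still defined. A ratio with zero numerator is zero.

Let $N_j$, $N_{\bar j}$ and $N^C$ count observed failures from $j$, observed failures from $\bar j$, and observed censorings. With $R(u)=I(\widetilde T\ge u)$ and $R^C(u)=I(T>u,\,C\ge u)$, both observable, define

$$
dM_k=dN_k-R\,d\Lambda_k\quad(k=j,\bar j),\qquad M=M_j+M_{\bar j},\qquad dM^C=dN^C-R^C\,d\Lambda^C .
$$

### 2.2 Estimands of interest

Each of the four outcomes has the form

$$
H=c+h(T)\,I(T\le t,\,J=j).
$$

Its working prediction for a subject who is event-free at time $u$ is

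$$
Q(u)=c+\frac{q(u)}{S(u)},\qquad\text{where}\quad q(u)=\int_{(u,t]}h\,dF_j .
$$

Table 1 lists the cases. The restricted mean survival time is $\mathrm{RMST}(u)=\int_0^uS(r)\,dr$, and the restricted mean time lost is $\mathrm{RMTL}_j(u)=\int_0^uF_j(r)\,dr$. The last two rows follow by writing $t-r=\int_r^t dr'$ and exchanging the integrals.

**Table 1.** Outcomes in Theorem 1 of Xu et al. Parts (i) and (v) have a single cause.

| Parts | $H$ | $c$ | $h(u)$ | $Q(u)$ |
|---|---|---|---|---|
| (i) | $I(T>t)$ | $1$ | $-1$ | $S(t)/S(u)$ |
| (ii)–(iv) | $I(T\le t,J=j)$ | $0$ | $1$ | $\{F_j(t)-F_j(u)\}/S(u)$ |
| (v) | $T\wedge t$ | $t$ | $u-t$ | $u+\{\mathrm{RMST}(t)-\mathrm{RMST}(u)\}/S(u)$ |
| (vi)–(viii) | $(t-T\wedge t)I(J=j)$ | $0$ | $t-u$ | $\{\mathrm{RMTL}_j(t)-\mathrm{RMTL}_j(u)-(t-u)F_j(u)\}/S(u)$ |

Write $H^a$ for the outcome computed from the counterfactual pair $(T^a,J^a)$. For separable effects, treatment has two components. Setting them to $(a_j,a_{\bar j})$ gives a counterfactual pair with outcome $H^{a_j,a_{\bar j}}$, and this pair is $(T^a,J^a)$ when both components equal $a$. Every HTE $\psi_0(X)$ considered is a difference of two conditional means of such outcomes.

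### 2.3 Identification

The following are Assumptions 1 and 5–8 of Xu et al. With a single cause, the middle three become their Assumptions 2–4.

**Assumption 1** (Positivity). $P_0(A=a\mid X)>0$ and $P_0(C\ge\tau\mid A=a,X)>0$ almost surely.

**Assumption 2** (Consistency). $(T,J)=(T^A,J^A)$.

**Assumption 3** (Ignorability). $(T^a,J^a)$ is independent of $A$ given $X$.

**Assumption 4** (Independent censoring). $(T^a,J^a)$ is independent of $C$ given $(A,X)$.

**Assumption 5** (Dismissible components). Given $X$, the counterfactual hazard rate $\lambda_j^{a_j,a_{\bar j}}$ does not depend on $a_{\bar j}$, and $\lambda_{\bar j}^{a_j,a_{\bar j}}$ does not depend on $a_j$.

For separable effects we use the functional of Martinussen and Stensrud (2023), in the form

$$
q_{a_j,a_{\bar j}}(u)=\int_{(u,t]}h(r)\,e^{-\Lambda_j(r\mid a_j,X)-\Lambda_{\bar j}(r\mid a_{\bar j},X)}\,d\Lambda_j(r\mid a_j,X).
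$$

## 3 Censoring unbiased learning

### 3.1 Counterfactual censoring unbiased transformations

Say that the *event model is correct* if $(S,\Lambda_j)=(S_0,\Lambda_{j,0})$, and that the *censoring model is correct* if $G=G_0$. Abbreviate

$$
\delta_t=\Delta I(\widetilde T\le t),\qquad dM^H=h\,dM_j-\frac qS\,dM .
$$

**Theorem 1** (Xu et al., 2024, Theorem 1 (i)–(viii)). *Suppose that Assumptions 1–4 hold, and fix $a\in\{0,1\}$.*

*(a) (Total effects.) For any row of Table 1, define*

$$
Y^{\mathrm{BJ}}=\delta_tH+(1-\delta_t)\,Q(t\wedge\widetilde T),\qquad
Y^{\mathrm{IPCW}}=\frac{\delta_tH}{G(\widetilde T-)}+\frac{c\,I(\widetilde T>t)}{G(t)},
$$

$$
Y^{\mathrm{AIPCW}}=Q(0)+\int\frac{dM^H(u)}{G(u-)}=Y^{\mathrm{IPCW}}+\int\frac{Q(u)\,dM^C(u)}{G(u)}. \tag{1}
$$

*The two expressions in (1) agree for every observation. Moreover,*

$$
E_0(Y\mid A=a,X)=E_0(H^a\mid X)
$$

*holds for $Y^{\mathrm{BJ}}$ if the event model is correct, for $Y^{\mathrm{IPCW}}$ if the censoring model is correct, and for $Y^{\mathrm{AIPCW}}$ if either is correct.*

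*(b) (Complete-case weighting.) If $G=G_0$ on the whole time axis, then $Y^{\mathrm{IPCW2}}=\Delta I(\widetilde T>t)/G(\widetilde T-)$ satisfies*

$$
E_0(Y^{\mathrm{IPCW2}}\mid A=a,X)=P_0\{T^a>t,\ G_0(T^a-)>0\mid X\}.
$$

*It is therefore unbiased for $P_0(T^a>t\mid X)$ exactly when $G_0(T^a-)>0$ almost surely on $\{T^a>t\}$.*

*(c) (Separable effects.) Suppose also that Assumption 5 holds, and take either row of Table 1 with $c=0$. For $a^*,\iota\in\{0,1\}$, let $\kappa(u)=\exp\{\Lambda_{\bar j}(u\mid a,X)-\Lambda_{\bar j}(u\mid a^*,X)\}$ and define*

$$
\begin{aligned}
Y^{\mathrm{sep\text{-}D}}&=q_{a,a^*}(0)+\int\frac{\kappa\,dM^H}{G(u-)}+\iota\int\frac{q_{1-a^*,a^*}\,dM_{\bar j}}{S(u)G(u-)},\\
Y^{\mathrm{sep\text{-}I}}&=q_{1-a^*,a}(0)+\int\frac{(1-\kappa)\,dM^H}{G(u-)}-\iota\int\frac{q_{1-a^*,a^*}\,dM_{\bar j}}{S(u)G(u-)}.
\end{aligned}
$$

*If $\Lambda_j$ and $\Lambda_{\bar j}$ are correct in both arms, then for every $G$ their means given $(A=a,X)$ are $E_0(H^{a,a^*}\mid X)$ and $E_0(H^{1-a^*,a}\mid X)$, respectively.*

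Appendix A contains the proof.

**Remark 1** (Correspondence). Substituting Table 1 into (a) gives parts (i), (ii), (v) and (vi) of Xu et al., and (b) is the remaining clause of (i). Statement (c) gives (iii) and (iv) with $\iota=1$. It gives (vii) and (viii) with $\iota=I(a\ne a^*)$, which is the value of their propensity factor on $\{A=a\}$. We correct two evident misprints: their all-cause counting process must exclude censorings, and the RMTL increment printed in front of an integral in (vii) belongs inside it.

**Remark 2** (Two necessary qualifications). First, the condition in (b) is not printed in the source and does not follow from Assumption 1. Second, the source writes the last integral in (1) with $G(u-)$ and $R$ in place of $G(u)$ and $R^C$. The two versions coincide for continuous $G$. When $G$ jumps, the printed equality can fail, and we use the form of Baer et al. (2025). Appendix B gives both counterexamples.

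### 3.2 Plugging CUTs into HTE learners

Let $Y$ be an unbiased CUT from Theorem 1, evaluated at the observed treatment. Then $\mu_a=E_0(Y\mid A=a,X)$ satisfies $\mu_1-\mu_0=\psi_0$. Put

$$
\pi=P_0(A=1\mid X),\qquad D=A-\pi,\qquad s=\pi(1-\pi),\qquad m=E_0(Y\mid X).
$$

Table 2 lists the transformed minimization learners of Xu et al. that take a CUT as input, under their abbreviations. Their RA row interchanges $\mu_0$ and $\mu_1$, which we correct.

**Table 2.** Weights and transformed outcomes.

| Learner | $w^*$ | $Y^*$ |
|---|---|---|
| IPTW | $1$ | $DY/s$ |
| RA | $1$ | $A(Y-\mu_0)+(1-A)(\mu_1-Y)$ |
| AIPTW | $1$ | $\mu_1-\mu_0+D(Y-\mu_A)/s$ |
| MC | $(2A-1)D/(4s)$ | $2(2A-1)Y$ |
| MCEA | $(2A-1)D/(4s)$ | $2(2A-1)(Y-m)$ |
| R | $D^2$ | $(Y-m)/D$ |
| U | $1$ | $(Y-m)/D$ |

**Theorem 2** (Xu et al., 2024, Theorem 2). *For each row of Table 2, if $E_0[w^*\{Y^*-\psi(X)\}^2]$ is finite at $\psi_0$, then $\psi_0$ is its almost surely unique minimizer.*

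The proof is in Appendix C.

## 4 Oracle properties

Xu et al. also bound the risk of a cross-validated ensemble of R-learners (Nie & Wager, 2021), building on the oracle inequality of Díaz et al. (2018). We give a direct proof of a corrected version. This section is not needed for Theorem 1.

### 4.1 Definitions

Divide $n$ i.i.d. observations into $K$ folds of sizes $n_k$. From the data outside fold $k$, fit a CUT $\widehat Y_k$, a propensity score $\widehat\pi_k\in[0,1]$, a regression $\widehat\mu_k(X)$, and candidate HTEs $\widehat\psi_{k,1},\dots,\widehat\psi_{k,v^*}$. For a probability vector $\rho$, let $\psi_{k,\rho}=\sum_v\rho_v\widehat\psi_{k,v}$.

Let $P_{n,k}$ be the empirical distribution of fold $k$. We drop the fold index by writing, for a family $f=(f_k)$,

$$
Pf=\sum_k\frac{n_k}{n}P_0f_k,\qquad P_nf=\sum_k\frac{n_k}{n}P_{n,k}f_k,\qquad \|f\|^2=Pf^2 .
$$

Let $Y_\infty$ be a bounded unbiased CUT, let $\mu_\infty$ be a bounded function of $X$, and put $L(\psi;Y)=P(Y-\mu_\infty-D\psi)^2$. We compare three selectors:

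- the cross-validated selector $\widehat\rho$, which minimizes $P_n\{\widehat Y-\widehat\mu-(A-\widehat\pi)\psi_\rho\}^2$;
- the partial oracle $\bar\rho$, which minimizes $L(\psi_\rho;\widehat Y)$;
- the oracle $\widetilde\rho$, which minimizes $L(\psi_\rho;Y_\infty)$.

With $E$ denoting expectation over the sample, the excess risk and excess loss are

$$
\mathcal E^2(\rho)=E\|\psi_\rho-\psi_0\|^2,\qquad \mathcal L^2(\rho)=E\{L(\psi_\rho;Y_\infty)-L(\psi_0;Y_\infty)\}.
$$

Nuisance errors enter through $\gamma=\widehat\pi-\pi$ and, with the fitted functions held fixed,

$$
\beta=|\gamma|\,|\widehat\mu-E_0(\widehat Y\mid X)|+b\gamma^2,\qquad
\xi=E_0(\widehat Y\mid A=1,X)-E_0(\widehat Y\mid A=0,X)-\psi_0 ,
$$

where $b$ is the bound in the next theorem.

### 4.2 Results

**Theorem 3** (Oracle inequality). *Suppose that $1/\epsilon\le\pi\le1-1/\epsilon$, and that $\widehat Y_k$, $\widehat\mu_k$ and all candidates are bounded in absolute value by $b$. Then*

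$$
\begin{aligned}
\mathcal E(\widehat\rho)&\le\epsilon\,\mathcal L(\widehat\rho),\\
\mathcal L(\widehat\rho)&\le\mathcal L(\bar\rho)+3\epsilon b\,v^*(K/n)^{1/2}+\epsilon\,(E\|\beta\|^2)^{1/2},\\
\mathcal L(\bar\rho)&\le\mathcal L(\widetilde\rho)+\tfrac12(E\|\xi\|^2)^{1/2},\\
\mathcal L(\widetilde\rho)&\le(1-1/\epsilon)\,\mathcal E(\widetilde\rho).
\end{aligned}
$$

The proof, in Appendix D, combines three standard devices. These are first-order conditions with estimated nuisances (Foster & Syrgkanis, 2023), reduction to the vertices of the simplex (Juditsky & Nemirovski, 2000), and an orthonormal basis bound (Koltchinskii, 2006).

**Remark 3** (Comparison with the printed inequality). The four lines parallel Theorem 3 of Xu et al. The middle two have leading constant one and need neither the logarithm nor the $\mathcal B$ terms. Our statement is not literally theirs, for three reasons.

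1. We state the boundedness and the correct limiting propensity score that their proof uses.
2. All selectors combine the same fitted candidates, as in Díaz et al. We make no claim about libraries retrained on oracle outcomes.
3. We measure the CUT bias in $L_2$, whereas their remainder $r$ is an $L_1$ norm. With that remainder the third inequality is false, as Appendix E shows.

## 5 Discussion

The main theorem rests on two facts: a correct weight has mean one, and a correct prediction has the same mean at all times. Used directly, they give IPCW and BJ. Used on the two sides of one integration by parts, they give double robustness. The separable CUTs need only the definition of a hazard. We have not optimized the dependence of Theorem 3 on $v^*$. For large libraries, see Lan and Syrgkanis (2023).

## References

Baer, B. R., Ertefaie, A., & Strawderman, R. L. (2025). On causal inference for the survivor function. arXiv:2507.16691.

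Baer, B. R., & Strawderman, R. L. (2024). On a theory of martingales for censoring. arXiv:2403.02840.

Bang, H., & Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61, 962–973.

Buckley, J., & James, I. (1979). Linear regression with censored data. *Biometrika*, 66, 429–436.

Díaz, I., Savenkov, O., & Ballman, K. (2018). Targeted learning ensembles for optimal individualized treatment rules with time-to-event outcomes. *Biometrika*, 105, 723–738.

Fang, X., & Li, F. (2026). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Foster, D. J., & Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*, 51, 879–908.

Jain, A., Zhang, K., & Bates, S. (2026). Isotonic survival regression: Calibrated survival distributions from deep Cox models. arXiv:2605.16571.

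Juditsky, A., & Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics*, 28, 681–712.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2593–2656.

Koul, H., Susarla, V., & Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Annals of Statistics*, 9, 1276–1288.

Lan, H., & Syrgkanis, V. (2023). Causal Q-aggregation for CATE model selection. arXiv:2310.16945.

Martinussen, T., & Stensrud, M. J. (2023). Estimation of separable direct and indirect effects in continuous time. *Biometrics*, 79, 127–139.

Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L., & Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Nie, X., & Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108, 299–319.

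Ozenne, B. M. H., Scheike, T. H., Stærk, L., & Gerds, T. A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. *Biometrical Journal*, 62, 751–763.

Robins, J. M., & Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues* (pp. 297–331). Birkhäuser.

Rubin, D., & van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *International Journal of Biostatistics*, 3(1), Article 4.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Tenkorang, N., Duah, E., & Nyarko, B. (2026). Limited follow up overlap in causal survival analysis: Censoring-adjusted weighting for restricted mean survival time. arXiv:2611.19743.

Xu, S., Cobzaru, R., Finkelstein, S. N., Welsch, R. E., Ng, K., & Shahn, Z. (2024). Estimating heterogeneous treatment effects on survival outcomes using counterfactual censoring unbiased transformations. arXiv:2401.11263.

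# Supplementary material

## A Proof of Theorem 1

Condition throughout on $A=a$ and $X$. By Assumptions 1–4, $(T,J)$ is independent of $C$, and $\theta=E_0H$ equals the target $E_0(H^a\mid X)$. On $[0,t]$ define

$$
U_u=\frac{I(T>u)}{S(u)},\qquad V_u=\frac{I(C>u)}{G(u)},\qquad B_u=c+h(T)I(T\le u,J=j)+q(u)U_u .
$$

Thus $B_u=Q(u)$ for $u<T$ and $B_u=H$ for $u\ge T\wedge t$. Both $B$ and $V$ are bounded and of bounded variation, which justifies Fubini's theorem below. They are independent, and

$$
\text{censoring model correct:}\qquad E_0V_u=E_0V_{u-}=1, \tag{2}
$$

$$
\text{event model correct:}\qquad E_0B_u=c+\int_{(0,u]}h\,dF_j+q(u)=\theta . \tag{3}
$$

**BJ and IPCW.** We have $Y^{\mathrm{BJ}}=B_{t\wedge C}$, which has mean $\theta$ given $C$ by (3). The variable $Y^{\mathrm{IPCW}}$ is $HV_{T-}$ if $T\le t$ and $HV_t$ otherwise, so it has mean $H$ given $(T,J)$ by (2). Likewise, $Y^{\mathrm{IPCW2}}=I(T>t)I(C\ge T)/G_0(T-)$ has mean $I\{T>t,\,G_0(T-)>0\}$ given $T$, which proves (b).

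**The two expressions in (1).** Apply the product rule $d(fg)=f(u-)\,dg+g(u)\,df$ to $US=I(T>\cdot)$, to $VG=I(C>\cdot)$ and to $Uq$. This gives

$$
\begin{aligned}
-S\,dU&=dI(T\le u)-I(T\ge u)\,d\Lambda,\\
-G\,dV&=dI(C\le u)-I(C\ge u)\,d\Lambda^C,\\
dB&=h\,\{dI(T\le u,J=j)-I(T\ge u)\,d\Lambda_j\}+q\,dU .
\end{aligned}
$$

Hence $I(C\ge u)\,dB=dM^H$ and $-I(T>u)\,dV=dM^C/G$. The product rule for $VB$, with $V_0=1$, gives

$$
B_0+\int V_{u-}\,dB_u=B_tV_t-\int B_u\,dV_u . \tag{4}
$$

The left side is the first expression in (1). On the right side, the range $u<T$ contributes $\int Q\,dM^C/G$. What remains is $HV_t$ if $T>t$, and $HV_t-H(V_t-V_{T-})=HV_{T-}$ if $T\le t$. This is $Y^{\mathrm{IPCW}}$, so the right side is the second expression in (1).

**Double robustness.** If the censoring model is correct, hold $(T,J)$ fixed and average the left side of (4) over $C$. By (2), the result is

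$$
B_0+(B_t-B_0)=H .
$$

If the event model is correct, hold $C$ fixed and average the right side over $(T,J)$. By (3), the result is

$$
\theta V_t-\theta(V_t-V_0)=\theta .
$$

In both cases $E_0Y^{\mathrm{AIPCW}}=\theta$. This completes (a).

**Separable effects.** Each CUT in (c) is its leading term plus integrals $\int f\,dM_k$, where $k\in\{j,\bar j\}$ and $f$ is bounded and nonrandom. These have mean zero, because independence and the definition of a hazard give

$$
E_0\int f\,dN_k=\int f(u)\,G_0(u-)S_0(u-)\,d\Lambda_{k,0}(u)=E_0\int fR\,d\Lambda_{k,0}. \tag{5}
$$

By Assumption 5, the cause-$j$ hazard under $(a_j,a_{\bar j})$ equals that under $(a_j,a_j)$, which is $\lambda_{j,0}(\cdot\mid a_j,X)$ by Assumptions 2 and 3. Similarly, the competing hazard is $\lambda_{\bar j,0}(\cdot\mid a_{\bar j},X)$. The density of failure from cause $j$ is its hazard times the all-cause survival function. Hence $q_{a_j,a_{\bar j}}(0)=E_0(H^{a_j,a_{\bar j}}\mid X)$, so the leading terms are the claimed means. ∎

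## B Details on Remark 2 and boundary cases

**The condition in (b).** Let $T$ be unit exponential and $C$ uniform on $(0,2\tau)$. Assumption 1 holds, but $Y^{\mathrm{IPCW2}}$ has mean $e^{-t}-e^{-2\tau}$ instead of $e^{-t}$.

**Jumps of $G$.** Suppose that there is no censoring, that $S=S_0$ is continuous, and that $G$ drops from $1$ to $1/2$ at one point $u_0<t$. The printed censoring expression for the survival CUT is

$$
2I(T>t)-\frac{I(T\ge u_0)\,S(t)}{2S(u_0)} .
$$

Its mean is $3S(t)/2$, although the event model is correct.

If instead $G=G_0$ and $P_0(T=C)=0$, the printed expression remains unbiased even when $G$ jumps. It then differs from (1) almost surely by $\int f\,dM^C$ with $f$ bounded and nonrandom. This has mean zero by (5) with the roles of $T$ and $C$ exchanged.

**Vanishing $G$.** At $t=\tau$, Assumption 1 permits $G(t)=0<G(t-)$. A CUT that does not need to divide by $G(t)$ is unchanged if we reset $G(t)$ to $G(t-)$. For such a CUT, Appendix A uses (2) only through $E_0V_{u-}=1$, which is unaffected.

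**Vanishing $S$.** In (a), suppose that $(S,F_j)$ come from a distribution of $(T,J)$. It then suffices that $S(t\wedge\widetilde T)>0$ almost surely. By independence and Assumption 1, this forces $S(t\wedge T)>0$ almost surely, so $B$ has paths of bounded variation. The bound $|q|\le S\sup|h|$ keeps $B$ and the right side of (4) bounded. It also gives $q(u)=0$ when $S(u)=0$, which preserves (3). Appendix A therefore applies unchanged.

## C Proof of Theorem 2

We have $E_0(Y\mid A,X)=m+D\psi_0$, $E_0(D\mid X)=0$ and $E_0(D^2\mid X)=s$. These give:

- $E_0(Y^*\mid A,X)=\psi_0$ for RA, AIPTW, R and U;
- $E_0(Y^*\mid X)=\psi_0$ for IPTW;
- $E_0(w^*\mid X)=1/2$ and $E_0(w^*Y^*\mid X)=\psi_0/2$ for MC and MCEA.

In every case $E_0\{w^*(Y^*-\psi_0)\mid X\}=0$. Expanding the square given $X$ shows that the loss at $\psi$ exceeds the loss at $\psi_0$ by $E_0\{w^*(\psi-\psi_0)^2\}$. Since $w^*>0$, the result follows. ∎

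## D Proof of Theorem 3

**Population selectors.** Put $\|f\|_s^2=P(sf^2)$. Since $E_0(D\widehat Y\mid X)=s(\psi_0+\xi)$, expanding the squares gives

$$
L(\psi;\widehat Y)=\|\psi-\psi_0-\xi\|_s^2+\text{const},\qquad
L(\psi;Y_\infty)-L(\psi_0;Y_\infty)=\|\psi-\psi_0\|_s^2 .
$$

The first and fourth inequalities follow from $\epsilon^{-2}\le s\le(1-1/\epsilon)^2$. Also, $\psi_{\bar\rho}$ and $\psi_{\widetilde\rho}$ are the $\|\cdot\|_s$-projections of $\psi_0+\xi$ and $\psi_0$ onto the compact convex set $\{\psi_\rho\}$. Projection does not increase distances, so

$$
\|\psi_{\bar\rho}-\psi_{\widetilde\rho}\|_s\le\|\xi\|_s\le\tfrac12\|\xi\| .
$$

The triangle inequality now gives the third inequality.

**The cross-validated selector.** Let

$$
g=\psi_{\widehat\rho}-\psi_{\bar\rho},\qquad
\zeta_\rho=(A-\widehat\pi)\{\widehat Y-\widehat\mu-(A-\widehat\pi)\psi_\rho\}.
$$

The first-order conditions for $\widehat\rho$ and $\bar\rho$ give

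$$
P_n(\zeta_{\widehat\rho}\,g)\ge0,\qquad P\{s(\psi_0+\xi-\psi_{\bar\rho})g\}\le0 .
$$

Writing $A-\widehat\pi=D-\gamma$, we find

$$
E_0(\zeta_\rho\mid X)=s(\psi_0+\xi-\psi_\rho)+\gamma\{\widehat\mu-E_0(\widehat Y\mid X)\}-\gamma^2\psi_\rho .
$$

The last two terms together have absolute value at most $\beta$. Therefore $P(\zeta_{\widehat\rho}\,g)\le-\|g\|_s^2+\|\beta\|\|g\|$, and so

$$
\|g\|_s^2\le(P_n-P)(\zeta_{\widehat\rho}\,g)+\|\beta\|\,\|g\|. \tag{6}
$$

**Sampling error.** Given the data outside fold $k$, choose an $L_2(P_0)$-orthonormal basis $(\varphi_{k,l})$ for the span of its candidates. The basis has at most $v^*$ elements. Almost surely, every candidate equals its basis expansion at all points of the fold. Let $\zeta_{k,v}$ be $\zeta_{k,\rho}$ at the $v$th vertex of the simplex, and put

$$
Z^2=\sum_k\frac{n_k}{n}\sum_{v,l}\{(P_{n,k}-P_0)(\zeta_{k,v}\varphi_{k,l})\}^2 .
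$$

Each term in braces is a centered sample mean given the data outside its fold. Since $|\zeta_{k,v}|\le3b$, its variance is at most $9b^2/n_k$. Thus $EZ^2\le9b^2(v^*)^2K/n$.

Now $\zeta_{k,\widehat\rho}=\sum_v\widehat\rho_v\zeta_{k,v}$ with $\sum_v\widehat\rho_v^2\le1$. Expanding $g$ in the basis and applying Cauchy–Schwarz gives $(P_n-P)(\zeta_{\widehat\rho}\,g)\le Z\|g\|$. Since $\|g\|\le\epsilon\|g\|_s$, inequality (6) yields

$$
\|g\|_s\le\epsilon(Z+\|\beta\|).
$$

Taking root mean squares and using the triangle inequality proves the second inequality. ∎

## E Details on Remark 3

**The second inequality.** The remainder $r_2$ of Xu et al. satisfies

$$
r_2^2=\max_kE\,P_0\{(D-\gamma_k)^2-D^2\}^2=\max_kE\,P_0\{\gamma_k^2(\gamma_k^2+4s)\}\ge4\epsilon^{-2}E\|\gamma\|^2 .
$$

Since $\beta\le3b|\gamma|$, we get $(E\|\beta\|^2)^{1/2}\le\tfrac32b\epsilon\,r_2$. In the setting of Section 4.1, our second inequality therefore implies theirs.

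**Failure of the $L_1$ remainder.** Take $\pi=1/2$, no censoring, and unit exponential $T$ in both arms, so that $\psi_0=0$. Use the AIPCW CUT for $T\wedge t$. Let the fitted curves be correct except for treated subjects in a covariate set $\Omega_n$ of probability $n^{-1/2}$, where $S(u)=e^{-2u}$ and $G(u)=e^{-u}$.

For those subjects $V_{u-}=e^u$, and $E_0B_u=1-(e^{-u}+e^{u-2t})/2$ is strictly increasing on $[0,t]$. By (4), their bias is the positive constant

$$
\xi_0=\int(e^u-1)\,d(E_0B_u).
$$

Thus $\xi=\xi_0I(X\in\Omega_n)$. With the library $\{0,\xi\}$, we have $\mathcal L(\widetilde\rho)=0$ and $\mathcal L(\bar\rho)=\xi_0n^{-1/4}/2$.

The printed terms $r$ and $\mathcal B^{\mathrm{RMST}}$ are expectations of bounded functions that vanish outside $\Omega_n$, so both are $O(n^{-1/2})$. The printed third inequality would then give $\mathcal L(\bar\rho)=O\{(\log n/n)^{1/2}\}$, a contradiction. The third inequality of Theorem 3 holds with equality in this example.
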